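# Finite Sample Confidence Regions for Median Regression in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence regions for the parameter of a $d$-dimensional linear model whose noise is only known to have median zero, up to an adjustable tolerance. Guille-Escuret and Ndiaye (2024) build such a region from an arbitrary predictor. It is the feasible set of a mixed-integer program and has no size guarantee. We obtain the same finite sample coverage, for any predictor, with a union of $\lceil 1/\alpha\rceil-1$ polyhedra, so that linear objectives are optimized by linear programming. We bound the size of this region for general designs. On Gaussian data it has the optimal diameter $\sqrt{d/n}$ as soon as $n\gtrsim d$.

We then ask for an ellipsoid, and compute one in polynomial time whose diameter is

$$\max\Big\{(d/n)^{1/2},\ \min\big\{(d/n)^{1/4},\ d^{7/8}n^{-5/8}\big\}\Big\}$$

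up to an arbitrarily small power of $d$. Any polynomial improvement would solve a testing problem that we prove to be hard for low-degree polynomials. This is evidence that ellipsoids of optimal size are tractable only from $n\approx d^3$ onward.

## 1 Introduction

A confidence region for a regression parameter is useful when it covers under credible assumptions, is small, and can be handled by an optimizer. Classical ellipsoids meet all three requirements under Gaussian noise. When the noise may be skewed, heavy-tailed and heteroscedastic, exact inference rests on the signs of the residuals, and the resulting regions are combinatorial objects.

Residual Intervals Inversion (RII), due to Guille-Escuret and Ndiaye (2024), is a method of this kind. It counts the held-out points at which a candidate linear function falls between the response and a prediction. Its main theorem bounds this count from below by a binomial variable, which gives coverage. Optimizing over the region requires a mixed-integer linear program (MILP), and its authors leave a scalable version as future work.

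In this paper we replace the count by a weighted count that controls a convex loss, and we calibrate it with random signs. The main properties are the following.

- **Coverage.** The region is valid for every sample size, design and predictor (Theorem 1).
- **Computation.** A linear objective is optimized with fewer than $1/\alpha$ linear programs (LPs).
- **Size.** For regular noise and a well-spread design, the radius is at most a multiple of the parametric rate plus the error of the predictor (Theorem 2 and Corollary 1).
- **Ellipsoids.** We give a polynomial-time ellipsoid (Theorem 3) and a low-degree lower bound with the same exponents (Theorem 4).

All four theorems are unconditional. Reading Theorem 4 as a barrier for every polynomial-time algorithm requires a hardness hypothesis, stated in Section 6.

## 2 Related Work

Exact regions based on residual signs were developed by Coudin and Dufour (2009) and Chernozhukov et al. (2009), and in system identification by Carè et al. (2016). They invert discontinuous statistics and come without a polynomial-time method for optimizing over the region. Sign-Perturbed Sums (SPS; Csáji et al., 2015) has a tractable outer ellipsoid, whose size was bounded by Szentpéteri and Csáji (2024), but it requires symmetric noise. To our knowledge, no earlier region under a median assumption alone combines finite sample coverage, polynomial-time optimization and optimal diameter for all $n\gtrsim d$.

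The closest work is RII, whose residual intervals we use. Comparing a held-out loss with that of a pilot fit is the principle of Wasserman et al. (2020) and of Takatsu and Kuchibhotla (2025), who also prove diameter bounds. Ranking a statistic among simulated copies goes back to Dwass (1957) and underlies SPS. Our design condition is a form of the spreadness used for robust estimation by d'Orsi et al. (2021).

Our ellipsoid calls the distortion certificates of Barak et al. (2012) and Diakonikolas et al. (2024). Limits on such certificates are due to Mao and Wein (2021) and Chen and d'Orsi (2022). The lower bound uses moment matching along hidden directions (Diakonikolas et al., 2017) and the low-degree method (Hopkins, 2018), with unrestricted dependence on the responses as in Damian et al. (2024). Diakonikolas et al. (2026) found a computational barrier for confidence sets in a different model, a Gaussian mean under an unknown amount of contamination.

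## 3 Problem Setting

We observe a test sample

$$Y_i=\theta_\star^\top X_i+\varepsilon_i,\qquad i\in[n],$$

with design matrix $\mathbf X\in\mathbb R^{n\times d}$. We also have predictions $\widehat{\mathbf Y}\in\mathbb R^n$ from an arbitrary, possibly nonlinear, predictor that has not seen the test responses. We write $\|v\|_n=\|v\|_2/\sqrt n$. The letters $c,C$ denote positive constants, and "whp" means with probability tending to one as $d\to\infty$.

### 3.1 Assumptions

The following statements are conditional on $(\mathbf X,\widehat{\mathbf Y})$.

**Assumption 1.** The variables $\varepsilon_1,\dots,\varepsilon_n$ are mutually independent.

**Assumption 2.** For a known $b\in(0,1/2]$ and every $i$, we have $\mathbb P(\varepsilon_i\ge0)\ge b$ and $\mathbb P(\varepsilon_i\le 0)\ge b$.

This is the RII model with pointwise tolerance, and $b=1/2$ is the median assumption. (Independence is worded for pairs in the RII paper, but its proof uses mutual independence.) RII also allows a tolerance averaged over i.i.d. inputs, which we do not treat. The two versions agree when $b=1/2$ and the noise has no atom at zero.

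The next condition is used only to bound the size of the region. It requires no moments.

**Assumption 3.** For some $\sigma>0$, every $i$ and every $s\in[0,\sigma]$, both $\mathbb P(\varepsilon_i\le s)$ and $\mathbb P(\varepsilon_i\ge -s)$ are at least $\frac12+\frac{s}{4\sigma}$.

### 3.2 Objectives

A possibly randomized procedure is *valid* if it covers $\theta_\star$ with probability at least $1-\alpha$ for every deterministic design and all independent noises of median zero.

We compare valid procedures on the *Gaussian benchmark*, where $X_i\sim N(0,I_d)$ and $\varepsilon_i\sim N(0,1)$ are all independent. Size guarantees must hold uniformly in $\theta_\star$. On the benchmark our predictor is least squares fitted on $n$ further points, which affects only constants.

## 4 Construction of Confidence Regions

Define

$$r_i=Y_i-\widehat Y_i,\qquad t_i(\theta)=\theta^\top X_i-\widehat Y_i,\qquad g_i(\theta)=|Y_i-\theta^\top X_i|-|r_i|.$$

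We first bound the distribution of $\sum_i g_i(\theta_\star)$. We then simulate that bound in a form that is linear in $\theta$.

### 4.1 Weighting Residual Intervals

Let $E_i$ be the event that $\theta_\star^\top X_i$ lies in the closed interval with endpoints $Y_i$ and $\widehat Y_i$. RII counts these events. On $E_i$, replacing the prediction by $\theta_\star^\top X_i$ lowers the absolute error by exactly $|t_i(\theta_\star)|$. This suggests using that number as a weight.

**Lemma 1.** Under Assumptions 1 and 2, given $(\mathbf X,\widehat{\mathbf Y})$, the events $E_i$ are independent and each has probability at least $b$. Moreover, $\sum_i g_i(\theta_\star)$ is stochastically dominated by

$$T=\sum_i |t_i(\theta_\star)|\,(1-2B_i),\qquad B_i\ \text{i.i.d. Bernoulli}(b).$$

### 4.2 Building the Confidence Region

Let $m=\lceil1/\alpha\rceil-1$. Independently of the data, draw i.i.d. variables $S_{ji}$, for $j\in[m]$ and $i\in[n]$, equal to $-1,0,1$ with probabilities $b,1-2b,b$. Set

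$$P_j=\Big\{\theta:\ \sum_{i:S_{ji}\neq0}\big(g_i(\theta)-S_{ji}t_i(\theta)\big)\le 2\sum_{i:S_{ji}=0}|r_i|\Big\},\qquad \Theta_\alpha=\bigcup_{j=1}^m P_j .$$

For $b=1/2$, the inequality defining $P_j$ reads

$$\|\mathbf Y-\mathbf X\theta\|_1-\|\mathbf Y-\widehat{\mathbf Y}\|_1\le S_j^\top(\mathbf X\theta-\widehat{\mathbf Y}).$$

**Theorem 1.** Under Assumptions 1 and 2,

$$\mathbb P\big(\theta_\star\in\Theta_\alpha\mid \mathbf X,\widehat{\mathbf Y}\big)\ge \frac m{m+1}\ge1-\alpha .$$

All proofs are in the appendix.

### 4.3 Representation as LP Feasible Sets

Introduce variables $z_i\ge\pm(Y_i-\theta^\top X_i)$ and replace $g_i(\theta)$ by $z_i-|r_i|$. Then $P_j$ is the projection of a set defined by $2n+1$ linear inequalities in $n+d$ continuous variables. A linear objective over $\Theta_\alpha$ is optimized by solving $m$ LPs and keeping the best value.

### 4.4 Size of $\Theta_\alpha$

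Condition on $\mathbf X\ne0$ and $\widehat{\mathbf Y}$. The size depends on the spread of the design, the error of the predictor and its excess risk:

$$\kappa=\min_{0\ne v\in\operatorname{range}\mathbf X}\frac{\|v\|_1}{\sqrt n\,\|v\|_2},\qquad e=\widehat{\mathbf Y}-\mathbf X\theta_\star,\qquad \mathcal R=\frac1n\sum_i\mathbb E\big(|r_i|-|\varepsilon_i|\big).$$

The tolerance enters through $\Omega=\frac2n\max_j\sum_{i:S_{ji}=0}|r_i|$, which is zero when $b=1/2$.

**Theorem 2.** Let Assumptions 1 and 3 hold. Fix $\gamma\in(0,1)$ and $\omega\ge0$, and put

$$\tau=\sqrt{\frac{d+\log(2m/\gamma)}{n}},\qquad \mathcal E=\mathcal R+3\tau\|e\|_n+\omega .$$

If $60\tau\le b\kappa$, then with probability at least $1-\gamma-\mathbb P(\Omega>\omega)$, every $\theta\in\Theta_\alpha$ satisfies

$$\|\mathbf X(\theta-\theta_\star)\|_n\le \frac{60\sigma\tau}{b\kappa^2}+\frac2\kappa\sqrt{\frac{\sigma\mathcal E}{b}}+\frac{4\mathcal E}{b\kappa}.$$

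**Corollary 1.** Let $b=1/2$ and $\omega=0$.

1. If the noises also have densities bounded by $1/\sigma$, the bound of Theorem 2 is at most $C\kappa^{-2}(\sigma\tau+\|e\|_n)$.
2. On the benchmark, if $n\ge C\big(d+\log\frac1{\alpha\gamma}\big)$, then with probability at least $1-\gamma$,
$$\operatorname{diam}\Theta_\alpha\le C\sqrt{\frac{d+\log(1/(\alpha\gamma))}{n}}.$$

The second bound is optimal in $n$, $d$ and $\alpha$, by classical arguments. Suppose $\alpha\le1/8$ and a valid region has diameter at most $\rho$ with probability at least $3/4$. Any of its points is then within $\rho$ of $\theta_\star$ with probability at least $5/8$, so the Gaussian minimax bound gives $\rho\ge c\sqrt{d/n}$. The region also separates two parameters at distance $2\rho$ with errors at most $\alpha$ and $3/8$. Their Kullback–Leibler divergence $2n\rho^2$ is therefore at least $c\log(1/\alpha)$.

**Remark.** No such theorem holds for RII. Take an intercept, a binary feature, a linear predictor $\hat\theta$ and $\alpha<1/2$. Some $u\neq0$ is orthogonal to at least half of the test inputs. Along the line $\hat\theta+\mathbb Ru$ the RII count is at least $\lceil n/2\rceil$, so the RII region contains the line, whatever $n$ is. For a balanced feature, this design has $\kappa=1/\sqrt2$ and Theorem 2 applies.

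## 5 Applications

The three uses proposed for RII become convex problems.

**Confidence intervals on coordinates.** The range of a linear functional over $\Theta_\alpha$ is found with $2m$ LPs. The resulting intervals cover simultaneously for all functionals.

**Robust optimization.** If a cost is concave in $\theta$, its worst case over $\Theta_\alpha$ is found with $m$ convex programs.

**Hypothesis testing.** With a nonlinear predictor, $\Theta_\alpha$ can be empty. Rejecting the model in that case is a test of level $\alpha$, decided by $m$ feasibility LPs.

## 6 Confidence Ellipsoids

Linear programming does not compute the diameter of a polyhedron. Reporting an ellipsoid, or a bound on $\|\hat\theta-\theta_\star\|_2$, is therefore a separate task. In this section $b=1/2$, and the price of this task is the factor

$$\Lambda=\max\Big\{1,\ \min\big\{(n/d)^{1/4},\,(d^3/n)^{1/8}\big\}\Big\}.$$

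| Sample size | Diameter of $\Theta_\alpha$ | Ellipsoid rate $\Lambda\sqrt{d/n}$ |
|---|---|---|
| $d\ll n\le d^{5/3}$ | $(d/n)^{1/2}$ | $(d/n)^{1/4}$ |
| $d^{5/3}\le n\le d^3$ | $(d/n)^{1/2}$ | $d^{7/8}n^{-5/8}$ |
| $n\ge d^3$ | $(d/n)^{1/2}$ | $(d/n)^{1/2}$ |

### 6.1 Building the Ellipsoid

The *distortion* of a subspace of $\mathbb R^N$ is the maximum of $\sqrt N\|v\|_2/\|v\|_1$ over its nonzero vectors. We use the following known result.

**Fact 1.** For each $\eta>0$ there is a polynomial-time algorithm that returns an upper bound $K$ on the distortion of any given subspace. For a uniformly random $d$-dimensional subspace of $\mathbb R^N$, whp:

- $K\le d^{1/2+\eta}N^{-1/4}$ if $d^{4/3}\le N\le d^2$ (Diakonikolas et al., 2024, Theorem 1.13);
- $K=O(1)$ if $cd^2\le N\le d^{O(1)}$ (the fourth-moment certificate of Barak et al., 2012).

The curvature of the absolute loss comes from the points with small residuals, so we apply Fact 1 to those points. Let $\widehat{\mathbf Y}=\mathbf X\hat\theta$, choose $h>0$, and set $J=\{i:|r_i|\le h\}$ and $N=|J|$. If the submatrix $\mathbf X_J$ has rank less than $d$, return $\mathbb R^d$. Otherwise, let $w_i=1/2$ on $J$ and $w_i=1$ elsewhere, and compute

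$$\Gamma=-\min_\theta\sum_iw_ig_i(\theta),\qquad A=2\Gamma+2hN,\qquad \mu=\min_{u\neq0}\frac{\|\mathbf X_Ju\|_2^2}{\|\mathbf Xu\|_2^2}.$$

Let $\ell$ be the largest leverage score of $\mathbf X_J$, and let $K$ be the output of Fact 1 on its range. Put $\lambda=\sqrt{2\log(2/\alpha)}$ and $k=\lceil\log_2(2/\alpha)\rceil$. Let $\bar x$ be the supremum of the $x\ge0$ satisfying both

$$\sqrt{N\mu}\;x\le K(A+2\lambda x), \tag{1}$$

$$(1-k\ell)\,\mu\,x^2\le\|r\|_\infty(A+2\lambda x). \tag{2}$$

The ellipsoid is $\Theta^{\rm ell}_\alpha=\{\theta:\|\mathbf X(\theta-\hat\theta)\|_2\le\bar x\}$. It is computed in polynomial time.

**Theorem 3.** Under Assumptions 1 and 2 with $b=1/2$, the set $\Theta^{\rm ell}_\alpha$ covers $\theta_\star$ with probability at least $1-\alpha$.

Fix $\alpha$, $\beta>1$ and $\eta>0$, and let $n=\lceil d^\beta\rceil$ and $h=\sqrt{d/n}$. On the benchmark, with Fact 1 run at a small enough parameter, whp

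$$\operatorname{diam}\Theta^{\rm ell}_\alpha\le d^{\eta}\Lambda\sqrt{d/n}.$$

For $\beta\ge3$, the diameter is $O(\sqrt{d/n})$ whp.

### 6.2 A Matching Lower Bound

Suppose that, along a hidden direction, the inputs with small residuals are nearly zero except for rare large values. The slope in that direction can then change while few residuals change sign. A valid ellipsoid must either rule this out or be large.

**Theorem 4.** Fix $\beta\in(1,3)$ and a sufficiently small $\eta>0$, and let $n=\lceil d^\beta\rceil$. There are explicit laws $\mathbb P_0,\mathbb P_1$ of a sample $(\mathbf X,\mathbf Y)$ with $n$ rows and at most $d$ covariates such that the following hold.

1. Uniformly over polynomials $f$ of degree at most $d^\eta$ in $\mathbf X$, whose coefficients are arbitrary square-integrable functions of $\mathbf Y$,
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$
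2. Suppose a valid procedure returns ellipsoids whose diameter on the benchmark is at most $d^{-4\eta}\Lambda\sqrt{d/n}$ whp. Then one call to it and polynomially many arithmetic operations give a randomized test of $\mathbb P_0$ against $\mathbb P_1$ with both error probabilities at most $\alpha+o(1)$.

Part 1 is the usual evidence for the hypothesis that no polynomial-time test distinguishes this pair with constant advantage. Under that hypothesis, the exponents of Theorem 3 are optimal for every $\alpha<1/2$. We do not prove the hypothesis, and low-degree predictions are known to fail on some other problems (Jia and Vijayaraghavan, 2026; Mao, 2026).

## 7 Conclusion

Finite sample inference under a median assumption does not require integer programming. Weighted residual intervals give a union of polyhedra with the coverage of RII and with optimal diameter from $n\gtrsim d$ on. Enclosing the parameter in an ellipsoid of the same size appears to be harder, and our upper bound and low-degree lower bound agree on the exponent of that cost. The optimal size of tractable regions for $b<1/2$ remains open.

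## Appendix A: Proofs of the Upper Bounds

### A.1 Lemma 1

Write $t_i=t_i(\theta_\star)$, so that $r_i=t_i+\varepsilon_i$. The event $E_i$ says that $t_i$ lies between $0$ and $r_i$, and it depends only on $\varepsilon_i$. It contains $\{\varepsilon_i\ge0\}$ if $t_i\ge0$, and $\{\varepsilon_i\le0\}$ if $t_i\le0$. This proves the first claim, by the same argument as for RII.

On $E_i$ we have $g_i(\theta_\star)=|r_i-t_i|-|r_i|=-|t_i|$. In all cases $g_i(\theta_\star)\le|t_i|$. Hence $g_i(\theta_\star)\le|t_i|(1-2\cdot\mathbf 1_{E_i})$. By the first claim, we can couple so that $B_i\le\mathbf 1_{E_i}$ for all $i$. ∎

### A.2 Theorem 1

Let

$$T_j=\sum_{i:S_{ji}\ne0}S_{ji}t_i+\sum_{i:S_{ji}=0}|t_i|.$$

The $i$-th term equals $-|t_i|$ with probability $b$ and $|t_i|$ otherwise. So $T_1,\dots,T_m$ are i.i.d. copies of $T$, independent of the noise. By Lemma 1, we may assume that $\sum_ig_i(\theta_\star)\le T_0$ for a further independent copy $T_0$.

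By exchangeability, $T_0$ strictly exceeds all the others with probability at most $1/(m+1)$. Otherwise $\sum_ig_i(\theta_\star)\le T_j$ for some $j\in[m]$. Applying $g_i(\theta_\star)\ge|t_i|-2|r_i|$ to the indices with $S_{ji}=0$ gives $\theta_\star\in P_j$. ∎

### A.3 Theorem 2 and Corollary 1

We need a standard empirical process bound. Below, the $\varsigma_i$ are independent uniform signs.

**Lemma 2.** Let $(X_i,f_i)$ be independent pairs, where $X_i\in\mathbb R^d$ and $f_i:\mathbb R\to\mathbb R$ is a random 2-Lipschitz function with $f_i(0)=0$. Suppose that $\mathbb E\exp\langle v,\sum_i\varsigma_iX_i\rangle\le e^{n\|v\|_2^2/2}$ for all $v$. Then, for $\rho,x>0$, with probability at least $1-e^{-x}$,

$$\Xi:=\sup_{\|u\|_2\le\rho}\sum_i\big(\mathbb Ef_i(X_i^\top u)-f_i(X_i^\top u)\big)\le15\rho\sqrt{n(d+x)}.$$

*Proof.* Use symmetrization, contraction (Boucheron et al., 2013, Theorem 11.6), and a $1/2$-net of the sphere with at most $5^d$ points. For $a>0$ they give

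$$\mathbb Ee^{a\Xi}\le\mathbb E\exp\Big(4a\rho\Big\|\sum_i\varsigma_iX_i\Big\|_2\Big)\le5^d e^{32a^2\rho^2n}.$$

Thus $\mathbb P(\Xi>z)\le5^de^{-z^2/(128n\rho^2)}$, and $225/128>\log5$. ∎

The hypothesis holds for standard Gaussian inputs. It also holds for a fixed design with $\mathbf X^\top\mathbf X=nI$, to which any fixed design reduces by a choice of basis of its range.

*Proof of Theorem 2.* For $v\in\mathbb R^n$, let

$$F_j(v)=\sum_i\Big[S_{ji}^2\big(|\varepsilon_i-v_i|-|\varepsilon_i|\big)-S_{ji}v_i\Big].$$

This function is convex and vanishes at $0$. If $\theta\in P_j$ and $v=\mathbf X(\theta-\theta_\star)$, then $F_j(v)\le F_j(e)+n\Omega$.

Let $H(s)=\int_0^s\frac{\min(x,\sigma)}{2\sigma}\,dx$. This function is convex, increasing and at least $\frac14\min(s^2/\sigma,s)$. For $s\ge0$, Assumption 3 gives

$$\mathbb E\big(|\varepsilon_i-s|-|\varepsilon_i|\big)=\int_0^s\big(2\mathbb P(\varepsilon_i\le x)-1\big)\,dx\ge H(s),$$

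and likewise with $-s$ on the left. In particular $\mathcal R\ge0$, so $\mathbb EF_j(e)=2bn\mathcal R\le n\mathcal R$.

The $i$-th term of $F_j(e)$ is at most $2|e_i|$ in absolute value. Hoeffding's inequality therefore gives $F_j(e)\le n(\mathcal R+3\tau\|e\|_n)$ with probability at least $1-\gamma/(2m)$.

Let $\rho$ be the claimed radius and $M=\frac b4\min(\kappa^2\rho^2/\sigma,\kappa\rho)$. The definition of $\rho$ and the condition $60\tau\le b\kappa$ imply $M\ge15\tau\rho$ and $M\ge\mathcal E$. For $v\in\operatorname{range}\mathbf X$ with $\|v\|_n=\rho$, Jensen's inequality gives

$$\mathbb EF_j(v)\ge2bnH(\|v\|_1/n)\ge2bnH(\kappa\rho)\ge2nM.$$

By Lemma 2, with probability at least $1-\gamma/(2m)$, we have $F_j\ge2nM-15n\tau\rho\ge nM$ on this whole sphere. By convexity, $F_j>nM\ge n\mathcal E$ at every point of the range outside the ball. A union bound over $j$, together with the event $\Omega\le\omega$, completes the proof. ∎

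*Proof of Corollary 1.* For part 1, the integral formula gives $\mathcal R\le\min(\|e\|_n^2/\sigma,\|e\|_n)$. Hence $\sqrt{\sigma\mathcal E}\le\|e\|_n+\frac32\sigma\tau$ and $\mathcal E\le2\|e\|_n$.

For part 2, the benchmark noise satisfies the conditions with $\sigma=1$. Lemma 2 with $f_i=|\cdot|$ gives $\|\mathbf Xu\|_1/n\ge\sqrt{2/\pi}-15\tau$ for all unit $u$. Standard Gaussian bounds place the singular values of $\mathbf X/\sqrt n$ in $[1-C\tau,1+C\tau]$ and the least squares error below $C\tau$. Each of these events fails with probability at most $\gamma$. On their intersection, $\kappa\ge1/2$ and $\|e\|_n\le C\tau$. Apply part 1 and rescale $\gamma$. ∎

### A.4 Theorem 3

**Coverage.** Let $t=\mathbf X(\theta_\star-\hat\theta)$ and $x=\|t\|_2$. By Lemma 1 and Hoeffding's inequality, $\sum_ig_i(\theta_\star)\le\lambda x$ with probability at least $1-\alpha/2$. On the other hand,

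$$\sum_ig_i(\theta_\star)=\sum_iw_ig_i(\theta_\star)+\frac12\sum_{i\in J}g_i(\theta_\star)\ge-\Gamma+\frac12\|t_J\|_1-hN.$$

Hence $\|t_J\|_1\le A+2\lambda x$. Since $\sqrt{N\mu}\,x\le\sqrt N\|t_J\|_2\le K\|t_J\|_1$, inequality (1) holds.

If at least $k$ coordinates satisfy $|t_i|>\|r\|_\infty$, then $E_i$ fails at each of the $k$ largest coordinates of $|t|$. By Lemma 1, this has probability at most $2^{-k}\le\alpha/2$. Otherwise, using $t_i^2\le\ell\|t_J\|_2^2$ for $i\in J$, we get

$$\|t_J\|_2^2\le\|r\|_\infty\|t_J\|_1+k\ell\|t_J\|_2^2 .$$

This gives (2), which is trivial if $k\ell\ge1$. So $x\le\bar x$ with probability at least $1-\alpha$.

**Size.** Condition on the training sample. Whp, $u_\star=\theta_\star-\hat\theta$ satisfies $\|u_\star\|_2\le2h$. Put $s^2=1+\|u_\star\|_2^2$. Then $r_i\sim N(0,s^2)$, and

$$X_i=r_iu_\star/s^2+\Sigma^{1/2}Z_i,\qquad\Sigma=I-u_\star u_\star^\top/s^2, \tag{3}$$

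where the $Z_i$ are standard Gaussian and independent of $r$.

Whp, $N\asymp nh=\sqrt{nd}$, $\|r\|_\infty=O(\sqrt{\log d})$ and $\max_i\|X_i\|_2^2\le2d$. The first term of (3) contributes operator norm at most $2h^2\sqrt N$ to $\mathbf X_J$. Since $N\gg d$, the singular values of $\mathbf X_J$ and $\mathbf X$ are $(1+o(1))\sqrt N$ and $(1+o(1))\sqrt n$ respectively. Thus, whp,

$$\mu\asymp h,\qquad\sqrt{N\mu}\asymp\sqrt d,\qquad\ell\to0,\qquad hN\asymp d.$$

We next bound $\Gamma$. Let $F(u)=\sum_iw_i(|r_i-X_i^\top u|-|r_i|)$. For $\|u\|_2\le1$, the variable $y_i=u^\top\Sigma^{1/2}Z_i$ is symmetric and independent of $r_i$. Therefore

$$\mathbb E\,w_i\big(|r_i-y_i|-|r_i|\big)=\mathbb E\,w_i\big(|y_i|-|r_i|\big)_+\ge c\|u\|_2^2,$$

as is seen by restricting to $|y_i|\ge\|u\|_2\ge2|r_i|$. With (3), this gives $\mathbb EF(u)\ge n(c\|u\|_2^2-2h\|u\|_2)$.

Take $\rho=25h/c$, which is at most $1$ for large $d$. By Lemma 2, whp $F\ge\mathbb EF-22nh\rho$ on the ball of radius $\rho$. Then $F>0$ on the boundary of the ball, so its minimum is attained inside, where $F\ge-24nh\rho$. Hence $\Gamma=O(d)$ and $A=O(d)$.

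*Case $\beta\le5/3$.* Inequality (2) gives $h\bar x^2\le C\sqrt{\log d}\,(d+\bar x)$. It follows that

$$\bar x/\sqrt n\le C(\log d)^{1/4}(d/n)^{1/4}+C\sqrt{(\log d)/d}.$$

The first term dominates, which proves the claim.

*Case $\beta>5/3$.* Given $r$, the Kullback–Leibler divergence between the laws of $\mathbf X_J$ with and without the first term of (3) is $O(Nh^4)=O(d^{5/2}n^{-3/2})=o(1)$. So the range of $\mathbf X_J$ is within $o(1)$ of a uniformly random subspace in total variation.

We may assume $\eta<1/3$. Fact 1 with parameter $\eta/2$ gives $K=O(d^{\eta/2}\Lambda)$ for $\beta<3$, and $K=O(1)$ for $\beta\ge3$. In both cases $K=o(\sqrt d)$, so (1) gives $\bar x=O(K\sqrt d)$. Dividing by the smallest singular value of $\mathbf X$ finishes the proof. ∎

## Appendix B: Proof of Theorem 4

Notation in this appendix is local, and constants may depend on $\beta$ and $\eta$. Let $\phi$ be the standard normal density and $h_j$ the orthonormal Hermite polynomials. The identity $\sqrt{j!}\,h_j(z)=\mathbb E(z+\mathrm iG)^j$, with $G\sim N(0,1)$, gives $|h_j(z)|\le3^j(1+|z|^j)$.

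Set

$$q=\lfloor d^{1-2\eta}\rfloor,\quad p=d-q,\quad\nu^2=\frac q{n-p},\quad\bar\nu=\sqrt{1-\nu^2},$$

$$\delta=\nu d^{-\eta},\quad B=\Lambda,\quad s=\delta Bd^{-\eta}.$$

Take $\eta$ small enough that $\Lambda\ge d^{4\eta}$ for large $d$ and $3\eta<3-\beta$. Then $s\sim d^{-3\eta}\Lambda\sqrt{d/n}$ and $\delta\le s$. From $\Lambda^4\le n/d$ and $\Lambda^8\le d^3/n$ we get

$$B\le d^{1/6},\qquad sB\to0,\qquad nsB^3=O(d^{2-3\eta}),\qquad ns^2=O(d^{4/3-6\eta}). \tag{4}$$

### B.1 A Median Slope Hidden from Low Moments

Let $L=\lceil2/\eta\rceil$. By linear independence of the monomials, there are functions $\chi$ and $\psi$, bounded by $1$ in absolute value and supported on $[0,1]$ and $[1/2,1]$ respectively, such that

$$\int\chi=\int x^2\chi=0<\int x\chi,\qquad\qquad\int x^l\psi=0<\int\psi\quad(1\le l\le L).$$

The odd function $\Psi(x)=\operatorname{sign}(x)\psi(|x|)$ is orthogonal to all polynomials of degree at most $L$.

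**Lemma 3.** For large $d$ there is a law $Q$ of $(Z,\xi)$ with $\xi\sim N(0,1)$ and $\mathbb P(|Z|\ge1/2)\ge c$, such that $sZ$ is a median of $\xi$ given $Z$. The functions $g_j(\xi)=\mathbb E[h_j(Z)\mid\xi]$ satisfy

$$g_1=c_1\frac{\Psi(\xi/\delta)}{\phi(\xi)},\qquad g_2=0,\qquad\Big|g_3-c_3\frac{\Psi(\xi/\delta)}{\phi(\xi)}\Big|\le Cs\log B,$$

with $|c_1|,|c_3|\le1$. For $j\ge4$,

$$\mathbb Eg_j^2\le C^j\big(sB^{2j-5}+\mathbf 1_{j\ge6}\big).$$

*Proof.* **Building blocks.** For $a\in[0,1]$, let $A=(a+B)/(1+aB)\in[1,B]$. Let $T_a$ take the values $-A,a,B$ with respective probabilities

$$p_-=\frac{1+aB}{(A+a)(A+B)},\quad p_0=\frac{AB-1}{(A+a)(B-a)},\quad p_+=\frac{1-aA}{(A+B)(B-a)}.$$

These are nonnegative. They are the Lagrange weights for total mass $1$, mean $0$ and variance $1$. Taking expectations in $(T_a+A)(T_a-a)(T_a-B)=0$ gives $\mathbb ET_a^3=0$. For $B\ge2$,

$$p_0\ge\frac14,\qquad Bp_+\le\frac2{B(1+aB)},\qquad\mathbb E|T_a|^3=2p_-A^3\le2A\le\frac{4B}{1+aB}. \tag{5}$$

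Let $U$ be uniform on $[0,\sqrt3]$ and independent of $T_a$, and let $\mu_a$ be the law of $UT_a$. Its first three moments are $0,1,0$.

Let $\mu_\circ$ be the law of $UT$, where $T$ is symmetric, independent of $U$, and $T^2$ equals $1/3$ or $2$ with probabilities $3/5$ and $2/5$. This law is supported in $(-3,3)$ and has the first five Gaussian moments.

**Small $|\xi|$.** Put $\ell=\delta/(6s)$. On $0<\xi<3s$, define

$$Q_0(dz,d\xi)=\mu_{\xi/(3s)}(dz)\,\phi(\xi)\,d\xi+\frac\tau\ell\,\chi(z/\ell)\,\psi(\xi/\delta)\,dz\,d\xi .$$

On the support of the second term, $a=\xi/(3s)$ lies in $[\ell,2\ell]$. There the first term has density at least $\phi(\xi)p_0/(\sqrt3a)\ge1/(42\ell)$. So for $0\le\tau\le1/42$, the measure $Q_0$ is nonnegative and at most twice its first term.

We choose $\tau$ so that

$$\int z\operatorname{sign}(\xi-sz)\,dQ_0=0. \tag{6}$$

The laws $\mu_a$ are centered, and only the atom $B$ can produce $sz>\xi$. By (5), the first term of $Q_0$ contributes to (6) a nonpositive number of magnitude at most

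$$Cs\int_0^1Bp_+\,da\le CsB^{-2}\log B.$$

The second term is supported where $sz<\xi$, and contributes $\tau\ell\delta\int x\chi\int\psi=c\tau\delta^2/s$. Thus (6) holds for some $\tau\ge0$ with $\tau=O(d^{-2\eta}\log d)$, which is admissible.

Let $Q_1$ be the sum of $Q_0$ and its image under $(z,\xi)\mapsto(-z,-\xi)$. Its $\xi$-marginal has density $\phi$ on $|\xi|<3s$.

**Balancing the signs.** Let $M_+$ be the $z$-marginal of $Q_1$ restricted to $\{\xi<sz\}$, and $M_-$ that of $Q_1$ restricted to $\{\xi>sz\}$. The line $\xi=sz$ has no mass, and $M_+$ and $M_-$ are reflections of each other. So each has mass $m_0=\int_0^{3s}\phi$, and $\int h_2\,dM_\pm=\frac12\int h_2\,dQ_1=0$. By (6) and reflection, $\int z\,dM_\pm=0$.

Let $m_1=\int_1^\infty\phi$. Extend $Q_1$ to a law $Q$ with $\xi\sim N(0,1)$ by taking the conditional law of $Z$ to be

$$\mu_\circ\quad\text{if }3s\le|\xi|\le1,\qquad\qquad\Big(1-\frac{m_0}{m_1}\Big)\mu_\circ+\frac{M_\pm}{m_1}\quad\text{if }\pm\xi>1.$$

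On these new parts $|sZ|<|\xi|$, because $sB\to0$. The $\mu_\circ$ parts therefore put equal $z$-marginals above and below the line $\xi=sz$. The remaining mass has $z$-marginal $M_++M_-$ on each side. This proves the median property. The $\mu_\circ$ parts also give $\mathbb P(|Z|\ge1/2)\ge c$.

**Moments.** The polynomials $h_1,h_2,h_3$ integrate to zero under $\mu_a$ and $\mu_\circ$. The perturbation contributes nothing to $g_2$. To $g_1$ and $g_3$ it contributes the stated multiples of $\Psi$, with $c_j=\tau\int h_j(\ell x)\chi(x)\,dx$. Among these three functions, the measures $M_\pm$ contribute only to $g_3$, by at most $C\int|z|^3\,dQ_1\le Cs\log B$, using (5).

For $j\ge4$ and $a=|\xi|/(3s)<1$, the bounds (5) and $|T_a|\le B$ give

$$\mathbb E\big[|h_j(Z)|\;\big|\;\xi\big]\le \frac{C^jB^{j-2}}{1+aB}.$$

The integral of its square against $\phi$ over $|\xi|<3s$ is at most $C^jsB^{2j-5}$. By Cauchy–Schwarz, the same bound holds for $(\int h_j\,dM_\pm)^2$. Finally, $|\int h_j\,d\mu_\circ|\le C^j\mathbf 1_{j\ge6}$. ∎

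### B.2 The Testing Problem and Part 1

Draw $(Z_i,\xi_i)\sim Q$, $W_i^0\sim N(0,1)$ and $G_i\sim N(0,I_p)$, all independent over $i\in[n]$. Independently, draw a uniformly random $V\in\mathbb R^{p\times2}$ with orthonormal columns. The law $\mathbb P_1$ is that of

$$Y_i=\bar\nu\xi_i+\nu W_i^0,\qquad X_i=V\binom{Z_i}{W_i}+(I-VV^\top)G_i,\qquad\text{where }W_i=\bar\nu W^0_i-\nu\xi_i .$$

The law $\mathbb P_0$ is defined in the same way with $N(0,I_2)$ in place of $Q$. Under $\mathbb P_0$, all entries of $(\mathbf X,\mathbf Y)$ are independent standard Gaussians. Under both laws, $(W_i,Y_i)\sim N(0,I_2)$.

**Hermite coefficients.** Define

$$\zeta_{jl}(Y)=\mathbb E_1[h_j(Z)h_l(W)\mid Y]=\mathbb E[g_j(\xi)h_l(W)\mid Y],\qquad\lambda_k=\sum_{j+l=k}\mathbb E\zeta_{jl}^2 .$$

Then $\zeta_{0l}=0$ for $l\ge1$. Bessel's inequality in $W$ gives $\sum_l\mathbb E\zeta_{jl}^2\le\mathbb Eg_j^2$.

The rotation by $\nu$ smooths away the oscillating term. For $l\le2$, let $u=y/\nu$ and $f_u(v)=\phi(u-\bar\nu v)\,h_l(\bar\nu u-v)$. Then

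$$\mathbb E\Big[\frac{\Psi(\xi/\delta)}{\phi(\xi)}h_l(W)\;\Big|\;Y=y\Big]=\frac{d^{-\eta}}{\phi(y)}\int\Psi(x)f_u(d^{-\eta}x)\,dx .$$

For $|v|\le1$, we have $|f_u^{(L+1)}(v)|\le Ce^{-u^2/4}\le C\phi(y)$. Since $\Psi$ annihilates the Taylor polynomial of degree $L$, the display is $O(d^{-\eta(L+2)})=O(d^{-2})$, uniformly in $y$.

Lemma 3 also gives $\mathbb Eg_1^2+\mathbb Eg_3^2\le Cs$. Altogether,

$$\lambda_1+\lambda_2\le Cd^{-4},\qquad\lambda_3\le C(d^{-4}+s^2\log^2B),\qquad\lambda_k\le C^k\big(sB^{2k-5}+\mathbf 1_{k\ge6}\big)\quad(k\ge4). \tag{7}$$

**The low-degree norm.** Let $D=\lfloor d^\eta\rfloor$, and let $\mathcal N$ be the supremum of $(\mathbb E_1f)^2/\mathbb E_0f^2$ over the class in part 1. The responses have the same law under both hypotheses. Expanding $f$ in multivariate Hermite polynomials $h_{\mathbf a}(\mathbf X)$ therefore gives

$$\mathcal N=\sum_{|\mathbf a|\le D}\mathbb E\big(\mathbb E_1[h_{\mathbf a}(\mathbf X)\mid\mathbf Y]\big)^2 .$$

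The index $\mathbf a=0$ contributes $1$, and $|\mathbb E_1f-\mathbb E_0f|^2\le(\mathcal N-1)\operatorname{Var}_0f$.

Collect the Hermite polynomials of degree $k$ in $X_i$ into a symmetric tensor. By the Hermite generating function, its mean given $(Y_i,V)$ is $V^{\otimes k}\zeta_k(Y_i)$, where $\|\zeta_k\|^2=\sum_{j+l=k}\zeta_{jl}^2$. The matrix $V$ is independent of $\mathbf Y$, and the rows are independent given $V$. With $V'$ an independent copy of $V$,

$$\begin{aligned}\mathcal N&=\sum_{k_1+\dots+k_n\le D}\mathbb E_{V,V'}\prod_i\mathbb E_Y\big\langle V^{\otimes k_i}\zeta_{k_i}(Y),V'^{\otimes k_i}\zeta_{k_i}(Y)\big\rangle\\&\le\sum_{k_1+\dots+k_n\le D}\mathbb E\|V^\top V'\|_{\rm op}^{\sum_ik_i}\prod_i\lambda_{k_i}.\end{aligned}$$

Each of the four entries of $V^\top V'$ is distributed as a coordinate of a uniform unit vector, so its $L^k$ norm is at most $\sqrt{k/p}$. With $x=4\sqrt{D/p}$, we obtain

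$$\mathcal N\le\Big(1+\sum_{k=1}^D\lambda_kx^k\Big)^n.$$

Since $B^2x\to0$, the sums arising from (7) are geometric, and

$$n\sum_{k=1}^D\lambda_kx^k\le C\big(nd^{-4}+ns^2x^3\log^2B+nsB^3x^4+nx^6\big).$$

By (4), the four terms are $O(d^{-1})$, $O(d^{-1/6})$, $O(d^{-\eta})$ and $O(d^{\beta-3+3\eta})$. Hence $\mathcal N\to1$. ∎

### B.3 The Reduction and Part 2

The rotation leaves a small correlation between the design and $\xi$. We hide it by adding $q$ directions orthogonal to all the data.

Write $Z,\xi,W\in\mathbb R^n$ for the latent vectors and $\Pi$ for orthogonal projections. Given $(\mathbf X,\mathbf Y)$, proceed as follows.

1. Let $S$ be the sum of $\operatorname{range}\mathbf X$ and a uniformly random $q$-dimensional subspace of $\operatorname{range}(\mathbf X,\mathbf Y)^\perp$.
2. Let $O$ be a uniformly random orthonormal basis of $S$, and let $\mathbf G$ be a fresh standard Gaussian $n\times d$ matrix. Put $\mathbf X'=O(\mathbf G^\top\mathbf G)^{1/2}$.
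3. Draw $\theta_0\sim N(0,I_d)$, and put $\mathbf Y'=\mathbf X'\theta_0+\bar\nu\,\Pi_{S^\perp}\mathbf Y$.

Since $\bar\nu\mathbf Y=\xi+\nu W$ and $W\in S$, we have

$$\mathbf Y'=\mathbf X'\theta_1+\xi,\qquad\theta_1=\theta_0-\mathbf X'^{+}\xi, \tag{8}$$

where $^+$ denotes the pseudoinverse.

Under both laws, $\mathbb EZ_i\xi_i=0$ and $\mathbb EZ_i^2\xi_i^2=1$. For $Q$, this follows from the form of $g_1$ and $g_2$. Also $\|Z\|_2^2\ge cn$ whp. Consequently,

$$\|\Pi_Z\xi\|_2=O_P(1),\qquad\|\Pi_{Z^\perp}\xi\|_2^2=n+O_P(\sqrt n). \tag{9}$$

**Lemma 4.** Let $S^\circ$ be the span of $Z$ and $d-1$ fresh standard Gaussian vectors. Under either law, $(Z,\xi,S)$ and $(Z,\xi,S^\circ)$ are within $o(1)$ in total variation.

*Proof.* Condition on $(Z,\xi)$, and let $e$ be the unit vector along $\Pi_{Z^\perp}\xi$. Both subspaces contain $Z$, and their laws are invariant under the orthogonal maps fixing $Z$ and $\xi$. These maps act transitively on the $d$-dimensional subspaces containing $Z$ that have a given value of

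$$R(S)=\|\Pi_Se\|_2^2\,/\,\|\Pi_{S^\perp}e\|_2^2 .$$

It therefore suffices to compare the laws of $R(S)$ and $R(S^\circ)$.

The added directions are orthogonal to $e$, so $R(S)=R(\operatorname{range}\mathbf X)$. Take an orthonormal basis of $Z^\perp$ that starts with $e$. In this basis, $\operatorname{range}\mathbf X\cap Z^\perp$ is spanned by $\Pi_{Z^\perp}W/\bar\nu$ and $p-2$ standard Gaussian columns.

Let $a^\top$ be the first row of this matrix and $\mathbf A$ the remaining block. Then $\mathbf A$ is a standard Gaussian $(n-2)\times(p-1)$ matrix independent of $a$. By the Sherman–Morrison formula, $R(S)=a^\top(\mathbf A^\top\mathbf A)^{-1}a$. The standard Wishart identity, applied in the same way to $S^\circ$, gives

$$R(S)\sim\frac{\chi^2_{p-1}(\omega)}{\chi^2_{n-p}},\qquad R(S^\circ)\sim\frac{\chi^2_{d-1}}{\chi^2_{n-d}},$$

with independent numerators and denominators. By (9), the noncentrality is

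$$\omega=\frac{\nu^2}{\bar\nu^2}\|\Pi_{Z^\perp}\xi\|_2^2=\frac{qn}{n-d}+o_P(\sqrt d).$$

Let $k=(n-p)/(n-d)$, which tends to $1$. Then $p-1+\omega=k(d-1)+o_P(\sqrt d)$. Moreover, $\chi^2_{p-1}(\omega)$ is the independent sum of $\chi^2_{p-2}$ and $(G+\sqrt\omega)^2$ with $G\sim N(0,1)$. The latter term is $\omega+o_P(\sqrt d)$, because $q=o(d)$.

By the local central limit theorem, $\chi^2_j$ is within $o(1)$ of $N(j,2j)$ in total variation as $j\to\infty$. Hence $\chi^2_{p-1}(\omega)$ and $k\chi^2_{d-1}$ are both within $o_P(1)$ of $N(k(d-1),2d)$. Likewise, $\chi^2_{n-p}$ and $k\chi^2_{n-d}$ are both within $o(1)$ of $N(n-p,2n)$. The factor $k$ cancels in the ratio. Averaging over $(Z,\xi)$ proves the lemma. ∎

We may therefore replace $S$ by $S^\circ$. Then (9) gives $\|\Pi_S\xi\|_2^2=O_P(d)$. The singular values of $\mathbf X'$ are $(1+o(1))\sqrt n$ whp, so

$$\|\mathbf X'^+\xi\|_2=O_P\big(\sqrt{d/n}\big)=o_P(1).$$

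At a further cost of $o(1)$ in total variation, we may take $\theta_1$ in (8) to be standard Gaussian and independent of $(\mathbf X',Z,\xi)$. The least squares estimate $\theta_{\rm LS}=\mathbf X'^+\mathbf Y'$ is within $O_P(\sqrt{d/n})$ of $\theta_1$. There are now two cases.

- **Under $\mathbb P_0$**, the matrix $\mathbf X'$ is standard Gaussian and independent of $\xi$. So $(\mathbf X',\mathbf Y')$ is the benchmark with $\theta_\star=\theta_1$.
- **Under $\mathbb P_1$**, given $(\mathbf X',Z,\theta_1)$, the variables $\xi_i-sZ_i$ are independent with median zero. Since $Z\in\operatorname{range}\mathbf X'$, the median model holds with $\theta_\star=\theta_1+s\mathbf X'^+Z$. Moreover, $\|\theta_\star-\theta_1\|_2\ge cs$ whp.

Run the procedure on $(\mathbf X',\mathbf Y')$. Let $\hat\rho$ be the distance from $\theta_{\rm LS}$ to the center of the ellipsoid, plus the longest semi-axis. By validity, under either law and with probability at least $1-\alpha-o(1)$, the ellipsoid contains $\theta_\star$, and then

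$$\|\theta_\star-\theta_{\rm LS}\|_2\le\hat\rho\le\|\theta_\star-\theta_{\rm LS}\|_2+\operatorname{diam}.$$

Both $\sqrt{d/n}$ and the assumed benchmark diameter are $O(sd^{-\eta})$. On this event, whp $\hat\rho\le sd^{-\eta/2}$ under $\mathbb P_0$, while $\hat\rho\ge cs/2$ under $\mathbb P_1$. The test that chooses $\mathbb P_1$ when $\hat\rho>sd^{-\eta/2}$ therefore has both error probabilities at most $\alpha+o(1)$. ∎
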